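# Certified Counterfactual Fairness: Collapse, Stability and Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness is often unidentifiable, so certifying a classifier means showing that it is fair in every causal model that fits the graph and the data. A classifier that uses only non-descendants of the sensitive attribute always passes. We ask how much more accurate a certified classifier can be when fairness is required, within tolerance $\tau$, for every profile made of the non-descendants and at most $k$ descendants.

We consider Markovian models with finite-valued non-descendants, whose descendants have positive continuous conditional densities on $[0,1]$. The answer depends on two parameters $w\le d$ of the graph. Exact certification excludes all use of descendants, for every such distribution, if and only if $k\ge w$. For each such distribution, an approximate version of this collapse holds if and only if $k\ge d$. For $w\le k<d$ and $\beta$-Hölder densities, the largest accuracy gain over $\beta$-Hölder labels is $\tau^{\min\{1,\,2\beta/(d-k)\}}$ up to logarithmic factors. The exact criterion also holds for positive discrete distributions under a condition on domain sizes.

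## 1 Introduction

Counterfactual fairness [Kusner *et al.*, 2017] compares the prediction that people receive with the one they would have received in another demographic group. The comparison involves two worlds, and the data do not say how these worlds are coupled. One safe response is to discard every descendant of the sensitive attribute, which can cost much of the accuracy.

[Wu *et al.*, 2019a] proposed to keep the descendants, bound the unidentifiable quantity for a chosen set of profile attributes, and constrain the bounds to lie within a tolerance $\tau$. In their experiments this was more accurate than discarding the descendants. Later work gave general programs for counterfactual bounds [Wu *et al.*, 2019b; Zhang *et al.*, 2022], and sharp bounds for complete discrete records [Zhou and Sun, 2026]. Fairness across a finite list of candidate models was studied in [Russell *et al.*, 2017].

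These results do not tell us how much accuracy the best possible bounds could recover. For individual-level fairness, exact constraints can force trivial predictors [Nilforoshan *et al.*, 2022; Fawkes and Evans, 2023]. The framework of Wu *et al.* offers two ways around this: coarser profiles and a positive tolerance. Since protecting one choice of groups can leave others unprotected [Kearns *et al.*, 2018], we require fairness for all profiles with at most $k$ descendants, and study the joint effect of $k$ and $\tau$.

In this paper, we give three results for arbitrary Markovian causal graphs, under the distributional assumptions of Section 2.1. Let $w$ be the largest number of descendants of which none is an ancestor of another. Let $d\ge w$ be a second parameter, obtained by sorting the descendants by their numbers of ancestors.

- **Collapse (Theorem 1).** Exact certification rules out all use of descendants, for every distribution, if and only if $k\ge w$. This covers continuous attributes and, under a domain condition, discrete ones.
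- **Stability (Theorem 2).** For every continuous distribution with $n$ descendants, the gain is at most $(2n+1)\tau$ if $k\ge d$. If $k<d$, then for every $\tau>0$ some label can be predicted perfectly, although the non-descendants do no better than chance.
- **Rate (Theorem 3).** For every continuous distribution with $\beta$-Hölder densities and $w\le k<d$, the largest gain over $\beta$-Hölder labels has exponent exactly $\min\{1,2\beta/(d-k)\}$ in $\tau$.

The upper bounds apply to every sound certification method. They rest on one fact: over the compatible continuous models, conditioning on a profile can imitate an intervention on it.

## 2 Preliminaries

### 2.1 Causal Model and Ancestral Order

The acyclic graph $\mathcal G$ contains a sensitive attribute $S\in\{s^+,s^-\}$, its non-descendants $\mathbf A$, and its proper descendants $\mathbf X=(X_v)_{v\in D}$, where $|D|=n\ge1$. The distribution $P$ factorizes according to $\mathcal G$. Throughout, $\mathbf A$ takes finitely many values and all $P(a,s)$ are positive.

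We call $P$ **continuous** if each $X_v$ lies in $[0,1]$ and has a strictly positive, jointly continuous conditional density $p_v(x_v\mid \mathsf{pa}_v)$. We call $P$ **discrete** if each $X_v$ has a finite domain with at least two values and all $p_v(x_v\mid\mathsf{pa}_v)$ are positive.

**Definition 1 (Compatible Model).** *A Markovian structural causal model [Pearl, 2009] makes each variable a measurable function of its parents in $\mathcal G$ and its own noise, with mutually independent noises. It is compatible if it induces $P$.*

We write $\mathbf X_s$ for the descendants under $do(s)$. Given $\mathbf A=a$ and $S=s'$, the vector $\mathbf X_s$ has law $P(\cdot\mid a,s)$. Changing a mechanism on a null set of parent values therefore affects neither world, so we assume that each mechanism has kernel $p_v$ everywhere.

For $v\in D$, let $\mathsf{An}(v)$ consist of $v$ and its ancestors in $D$. A set $W\subseteq D$ is *ancestral* if $\mathsf{An}(W)=W$. A set $M\subseteq D$ is an *antichain* if no member is an ancestor of another. Ancestral sets and antichains correspond one to one: $W=\mathsf{An}(M)$, and $M$ is the set of *maximal* nodes of $W$, those with no child in $W$.

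**Definition 2 (Graph Parameters).** *The width $w$ is the largest size of an antichain. The stability number is*
$$d=1+\max_{W\ne\emptyset\text{ ancestral}}\ \min_{v\in W}|W\setminus\mathsf{An}(v)|.$$

The minimum is attained at a maximal node of $W$, so $w\le d$. Order $D$ as $v_1,\dots,v_n$ by nondecreasing $|\mathsf{An}(v)|$. Every prefix is ancestral, and every set of $i$ nodes contains one with at least $|\mathsf{An}(v_i)|$ ancestors. Hence
$$d=1+\max_i\big(i-|\mathsf{An}(v_i)|\big).\tag{1}$$

### 2.2 Certification and Accuracy Gain

A classifier is a measurable function $h(a,s,\mathbf x)\in[0,1]$, giving the probability of a positive decision.

**Definition 3 (Certified Classifier).** *A classifier is $\tau$-certified on $Z\subseteq D$ if, in every compatible model,*
$$\Big|\mathbb E\big[h(a,s,\mathbf X_s)-h(a,s',\mathbf X)\mid \mathbf A=a,\ S=s',\ \mathbf X_Z\in\mathcal E\big]\Big|\le\tau$$
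*for all $a$, all $s\ne s'$ and all events $\mathcal E$ of positive probability. It is $(k,\tau)$-certified if this holds whenever $|Z|\le k$.*

This is the $\tau$-counterfactual fairness of [Wu *et al.*, 2019a] for the profile $(\mathbf A,\mathbf X_Z)$, imposed in both directions and in all compatible models. Certification on $Z$ implies certification on its subsets.

The label $Y\in\{0,1\}$ is not a cause of any attribute. It is specified by $\eta(a,s,\mathbf x)=P(Y=1\mid a,s,\mathbf x)$. The accuracy of $h$ is $\mathbb E[h\eta+(1-h)(1-\eta)]$. Its **gain** is its accuracy minus the best accuracy of a classifier that depends only on $\mathbf A$.

Put $\mu(a,s)=\mathbb E[h\mid a,s]$ and $h_0(a)=\mu(a,s^-)$. Taking the trivial event in Definition 3, and comparing $h$ with $h_0$, gives
$$|\mu(a,s)-h_0(a)|\le\tau,\qquad \mathrm{Gain}(h)\le\mathbb E[(h-h_0)(2\eta-1)].\tag{2}$$

For $\beta>0$, let $\ell=\lceil\beta\rceil-1$. The $C^\beta$ norm is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. For fixed $P$ and $\beta$, let $\Gamma_k(\tau)$ be the supremum of the gain over all $(k,\tau)$-certified classifiers and all labels with $\|\eta(a,s,\cdot)\|_{C^\beta}\le1$ for every $a,s$. Constants $C,c_0>0$ depend only on $\mathcal G,P,\beta$ and may change between lines.

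## 3 Bounding the Accuracy of Certified Classifiers

In this section we fix $a$ and $s$, and let $s'$ be the other group. We abbreviate $h(a,s,\cdot)$ to $h$, and take unconditioned expectations under $P(\cdot\mid a,s)$. Define
$$(T_vf)(\mathbf x)=\int f(\mathbf x)\,p_v(x_v\mid\mathsf{pa}_v)\,dx_v,$$
with a sum in the discrete case.

### 3.1 From Profiles to Interventions

Consider first the graph $S\to X$, with $X$ uniform in both groups. For any interval $I$ of length $\theta$, some compatible model has $X_s\in I$ exactly when $X_{s'}<\theta$. Conditioning on the real event $X<\theta$ then acts like an intervention that draws the counterfactual $X$ from $I$. In a general graph, the imitated intervention may even depend on ancestors that are not parents.

A *policy* on $Z$ is a family $\lambda=(\lambda_v)_{v\in Z}$ of bounded measurable functions $\lambda_v(\mathbf x_{\mathsf{An}(v)})\ge0$ with $T_v\lambda_v=1$. Its value
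$$V(\lambda)=\mathbb E\Big[h\prod_{v\in Z}\lambda_v\Big]$$
is the mean of $h$ when each $p_v$, $v\in Z$, is replaced by $\pi_v=\lambda_vp_v$.

**Proposition 1.** *If $P$ is continuous and $h$ is $\tau$-certified on $Z$, then $|V(\lambda)-V(\lambda')|\le2\tau$ for any two policies on $Z$.*

The proof stores additive secret shares in low-order digits and uses them on a rare event. Fine-scale randomness is also exploited in adapted transport [Beiglböck *et al.*, 2022], and the rare event resembles the detection loophole of [Pearle, 1970].

*Proof.* **Step 1: discretization.** Averaging $\pi_v$ over the cells of finer and finer dyadic grids gives uniformly bounded conditional densities that converge almost everywhere. By dominated convergence, we may assume that the $\pi_v$ of both policies are constant on the cells of one grid.

Fix $\varepsilon\in(0,1)$. Refine the grid until the cell averages $\bar p_v$ of the densities satisfy, in both groups,
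$$(1-\varepsilon)\bar p_v\le p_v\le(1+\varepsilon)\bar p_v.$$
We first build a model with kernels $\bar p_v$.

**Step 2: tags.** Proceed in topological order. The *code* of $S$ is its value. Let $J_v$ be the finite set of code vectors of the parents of $v$ in $D\cup\{S\}$. Split each cell of $X_v$ into equal subintervals indexed by the group $\mathbb Z_3^{J_v}$. A value of $X_v$ now consists of a *cell*, a *tag* in this group, and an *offset* in $[0,1)$ giving its relative position in the subinterval. Its code is its cell and tag.

The noise of $v$ consists of a uniform $t_v\in\mathbb Z_3^{J_v}$ and uniform variables $\omega_v$ and $(B_{v,j})_{j\in J_v}$ on $[0,1)$, all independent. On parent code $j$, the mechanism outputs tag $t_v+e_j$, where $e_j$ is the $j$th unit vector, and offset $B_{v,j}$.

Let $i_v$ and $j_v$ be the parent codes in the real world ($S=s'$) and the counterfactual world ($S=s$). We claim that $i_v\ne j_v$, and that $(i_v,j_v)$ determines the codes of all proper ancestors of $v$ in $D$, in both worlds.

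Assume this for earlier nodes. For a parent $u\in D$, the two tags differ by $e_{j_u}-e_{i_u}$. This vector is nonzero, and it determines the ordered pair $(i_u,j_u)$ because $1\neq-1$ in $\mathbb Z_3$. We can therefore decode recursively. Also, $v$ has either such a parent or the parent $S$, so $i_v\ne j_v$. This proves the claim, however the cells are chosen.

For $v\in Z$ and $i\ne j$, let $\pi_v^{i,j}$ be the cell distribution that $\pi_v$ prescribes at the counterfactual ancestor cells decoded from $(i,j)$. If decoding fails, choose it arbitrarily.

**Step 3: cells.** On parent code $j$, the cell is drawn using $\omega_v$. For $v\notin Z$, its distribution is the one given by $\bar p_v(\cdot\mid j)$.

For $v\in Z$, fix a small $\theta>0$. If exactly one $i\ne j$ has $B_{v,i}<\theta$, draw the cell from $\pi_v^{i,j}$. Otherwise draw it from
$$\frac{\bar p_v(\cdot\mid j)-\alpha\sum_{i\ne j}\pi_v^{i,j}}{1-\alpha(|J_v|-1)},\qquad \alpha=\theta(1-\theta)^{|J_v|-2}.$$
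This is a distribution for small $\theta$, since $\bar p_v>0$. For every $j$, the cell has the law given by $\bar p_v(\cdot\mid j)$ and is independent of the uniform tag and offset. So the kernel is exactly $\bar p_v$.

Let $\mathcal E$ be the event that all nodes of $Z$ have real offset below $\theta$. Given the earlier noises, each condition $B_{v,i_v}<\theta$ has probability exactly $\theta$. Conditioning on $\mathcal E$ can thus be carried out one node at a time, without reweighting earlier noises.

Under this conditioning, a counterfactual node $v\notin Z$ still has kernel $\bar p_v$. For $v\in Z$, with probability at least $1-|J_v|\theta$, the only $i\neq j_v$ with $B_{v,i}<\theta$ is $i_v$. In that case the counterfactual cell follows $\pi_v$, while its tag and offset remain independent and uniform. Hence the law of $\mathbf X_s$ given $\mathcal E$ is within $\theta\sum_v|J_v|$, in total variation, of
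$$\prod_{v\in Z}\pi_v\prod_{v\notin Z}\bar p_v.$$

**Step 4: exact compatibility.** Add to each noise an independent coin of probability $\varepsilon$. When it fires, sample instead from the density $(p_v-(1-\varepsilon)\bar p_v)/\varepsilon$. Use any mechanisms with the correct kernels for $\mathbf A$, for $S$, and at parent values that disagree with $a$. The resulting model is compatible.

Given $(a,s')$, the probability that $\mathcal E$ holds and no coin fires is $(1-\varepsilon)^n\theta^{|Z|}$. The probability of $\mathcal E$ is at most $(1+\varepsilon)^n\theta^{|Z|}$. So, given $\mathcal E$, some coin fires with probability at most $2n\varepsilon$. Replacing $\bar p_v$ by $p_v$ in the law above costs at most a further $n\varepsilon$. Therefore
$$\big|\mathbb E[h(\mathbf X_s)\mid a,s',\mathcal E]-V(\lambda)\big|\le3n\varepsilon+\theta\sum_v|J_v|.$$

Build the model for $\lambda'$ with the same grid and the same $\theta$. The event $\mathcal E$ is unchanged, and so is the real-world term in Definition 3, which depends only on $P$. The two counterfactual means thus differ by at most $2\tau$. Let $\theta\to0$ and then $\varepsilon\to0$. □

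### 3.2 Exact Fairness

For ancestral $W$, put $h_W=\mathbb E[h\mid\mathbf X_W]$. For $v$ maximal in $W$, the operator $T_v$ acts on functions of $\mathbf x_W$ as conditional expectation given $\mathbf X_{W\setminus\{v\}}$. These operators are commuting orthogonal projections. For an antichain $M$, define
$$\Delta_Mh=\prod_{v\in M}(I-T_v)\,h_{\mathsf{An}(M)}.$$
In particular, $\Delta_\emptyset h=\mathbb Eh$ and $\mathbb E|\Delta_Mh|\le1$. The next identity is a Möbius inversion. It includes the decomposition of [Hoeffding, 1948] and the expansion into martingale differences.

**Lemma 1.** *We have $h=\sum_M\Delta_Mh$, where $M$ ranges over all antichains.*

*Proof.* Expand $\Delta_Mh=\sum_{M'\subseteq M}(-1)^{|M'|}h_{\mathsf{An}(M)\setminus M'}$. For a fixed ancestral $W$, the pairs $(M,M')$ with $\mathsf{An}(M)\setminus M'=W$ correspond exactly to the sets $M'$ of minimal nodes of $D\setminus W$. Their signs sum to zero unless $W=D$. □

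**Lemma 2.** *Let $P$ be continuous, let $M\ne\emptyset$ be an antichain, and let $h$ be $\tau$-certified on $Z$, where $M\subseteq Z\subseteq\mathsf{An}(M)$. If $g_v(\mathbf x_{\mathsf{An}(v)})$, $v\in Z$, are bounded and satisfy $T_v|g_v|\le1$, then*
$$\Big|\mathbb E\Big[\Delta_Mh\prod_{v\in Z}g_v\Big]\Big|\le2^{|M|}\tau.$$

*Proof.* For $u\in Z\setminus M$, put $\lambda_u=|g_u|+1-T_u|g_u|$. The ratio $g_u/\lambda_u$, with $0/0=0$, has absolute value at most one. Absorb it into $g_v$ for some $v\in M$ with $u\in\mathsf{An}(v)$. This preserves the hypotheses on $g_v$.

For $v\in M$, let $g_v^\pm$ be the positive and negative parts of $g_v$, and put $\lambda_v^\pm=g_v^\pm+1-T_vg_v^\pm$. Among the factors, only $g_v$ depends on $x_v$. By self-adjointness, the expectation equals
$$\mathbb E\Big[h\prod_{u\in Z\setminus M}\lambda_u\prod_{v\in M}(\lambda_v^+-\lambda_v^-)\Big].$$
This is a sum of $2^{|M|-1}$ differences of policy values. Apply Proposition 1. □

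For discrete attributes we use the following condition.

**(D)** *Every $v\in D$ is a child of $S$ or has a parent in $D$ with at least three values.*

**Theorem 1 (Collapse).** *Let $\mathcal Z$ be a nonempty family of subsets of $D$. Consider either all continuous distributions, or all discrete distributions on fixed domains satisfying (D). The following are equivalent.*

1. *For every such distribution, each classifier that is $0$-certified on all $Z\in\mathcal Z$ is almost surely a function of $\mathbf A$.*
2. *Every antichain is contained in a member of $\mathcal Z$.*

*In particular, profiles with at most $k$ descendants have property 1 if and only if $k\ge w$.*

*Proof.* Assume 2. By Lemma 1 and (2), it suffices to show that $\Delta_Mh=0$ for every nonempty antichain $M$. Put $W=\mathsf{An}(M)$.

**Case 1 (continuous).** The indicator of any box in $[0,1]^W$ is a product of functions allowed in Lemma 2 with $Z=M$. So $\Delta_Mh$ integrates to zero over every box, and it vanishes almost surely.

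**Case 2 (discrete).** Fix a configuration $\mathbf y$ on $W$. For each $v\in W$, choose $x_v^*\ne y_v$ and $z_v\ne x_v^*$, with $z_v\ne y_v$ whenever $v$ has at least three values. Let $i_v$ and $j_v$ be the parent configurations given by $(a,s',\mathbf x^*)$ and $(a,s,\mathbf y)$. They are distinct. Define the zero-sum vectors
$$\alpha_v=1_{x_v^*}-1_{z_v},\qquad \gamma_v=1_{y_v}-p_v(\cdot\mid j_v).$$

Use response variables [Balke and Pearl, 1994], so that each noise lists one output for each parent configuration. Start with independent outputs. For $v\in W$, add $t_v\,\alpha_v\otimes\gamma_v$ to the joint law of the outputs at $i_v$ and $j_v$. For small $|t_v|$, the model remains compatible. Exact certification on $M$ makes
$$\mathbb E\big[h(\mathbf X_s)\,1\{\mathbf X_M=\mathbf x_M^*\}\mid a,s'\big]$$
constant in $(t_v)$. The coefficient of $\prod_{v\in W}t_v$ in this polynomial is therefore zero.

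This coefficient is a sum over real and counterfactual configurations $(\mathbf x,\mathbf x')$ on $W$. Node $v$ contributes the factor

- $\alpha_v(x_v)\gamma_v(x_v')$ if its two parent configurations are $(i_v,j_v)$;
- $\gamma_v(x_v)\alpha_v(x_v')$ if they are $(j_v,i_v)$;
- zero otherwise.

No nonzero term uses the second option. Indeed, the first node to use it cannot be a child of $S$. By (D), it has a parent $u\in D$ with at least three values and $x_u=y_u$. The factor of $u$ then contains $\alpha_u(y_u)=0$.

Every $u\in W\setminus M$ has a child in $W$, so every nonzero term has $(x_u,x_u')=(x_u^*,y_u)$. The coefficient is thus
$$\Delta_Mh(\mathbf y)\prod_{u\in W\setminus M}\big(1-p_u(y_u\mid j_u)\big).$$
The product is positive, so $\Delta_Mh(\mathbf y)=0$.

**Converse.** Suppose that an antichain $M$ lies in no member of $\mathcal Z$, and put $W=\mathsf{An}(M)$. Let $\mathbf X$ be uniform and independent of $(\mathbf A,S)$. Take
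$$h=\tfrac12+\tfrac12\prod_{v\in M}\chi_v(x_v),$$
where each $\chi_v$ has values in $[-1,1]$, mean zero and positive variance.

Given $Z\in\mathcal Z$, choose $v\in M\setminus Z$. In any compatible model, given $(\mathbf A,S)$, the real vector $\mathbf X_{D\setminus W}$ is independent of the noises of $W$. Condition on this vector and on the noises of $W\setminus\{v\}$. This fixes $\mathbf X_Z$ and both copies of every node in $M\setminus\{v\}$, while each copy of $X_v$ remains uniform. So $h$ has conditional mean $1/2$ in both worlds, and property 1 fails. □

Condition (D) cannot simply be removed. Take uniform $\pm1$ attributes on $S\to X_1\to X_2\to X_3$ and $h=(1+x_1x_3)/2$. The argument just given shows that $h$ is $0$-certified on $\{1\}$ and on $\{2\}$. With primes marking counterfactual values, the law of $(X_2,X_2')$ given $(X_1,X_1')$ depends only on $X_1X_1'$, which is independent of $X_1'$. Thus $X_1'$ is independent of $(X_3,X_3')$, and $h$ is also $0$-certified on $\{3\}$, although $w=1$.

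### 3.3 Extending to Positive Tolerance

**Proposition 2.** *If $P$ is continuous, $k\ge d$ and $h$ is $(k,\tau)$-certified, then $\mathbb E|h-\mathbb Eh|\le2n\tau$.*

*Proof.* Use the order in (1), and put $W_i=\{v_1,\dots,v_i\}$ and $h_i^*=h_{W_i}$. Fix $i$, and write $v=v_i$ and $N=W_i\setminus\mathsf{An}(v)$. By (1), $h$ is $\tau$-certified on $N\cup\{v\}$.

For $u\in N$, let $F_u$ be the conditional distribution function of $X_u$ given its parents, evaluated at $x_u$. Choose dyadic intervals $I_u$ of length $2^{-j}$, and set $\lambda_u=2^j1\{F_u\in I_u\}$. For a function $g(\mathbf x_{\mathsf{An}(v)})\in[0,1]$, compare the two policies with $\lambda_v=1\pm(g-T_vg)$. Proposition 1 gives
$$\Big|\mathbb E\Big[(h_i^*-h_{i-1}^*)\,g\prod_{u\in N}\lambda_u\Big]\Big|\le\tau.$$

Average over the choices of intervals, allowing a different $g$ for each. We obtain $|\mathbb E[(h_i^*-h_{i-1}^*)g]|\le\tau$ for every $[0,1]$-valued function $g$ of $\mathbf X_{\mathsf{An}(v)}$ and the first $j$ binary digits of the $F_u$.

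Each $F_u$ is strictly increasing in $x_u$, so these $\sigma$-fields increase to that of $\mathbf X_{W_i}$. By martingale convergence, the bound extends to $g=1\{h_i^*>h_{i-1}^*\}$. The difference $h_i^*-h_{i-1}^*$ has mean zero, so $\mathbb E|h_i^*-h_{i-1}^*|\le2\tau$. Sum over $i$. □

When $w\le k<d$, up to $d-k$ attributes are neither in the profile nor ancestors of the chosen node. On a grid with $q$ cells per coordinate, each costs a factor of order $\sqrt q$. The sign argument that shows this goes back to [Littlewood, 1930].

**Proposition 3.** *Let $P$ be continuous with conditional densities in $C^\beta$. Let $k\ge w$ and $m=\max\{d-k,0\}$. Then*
$$\Gamma_k(\tau)\le\tau+C\sum_{j\ge0}2^{-j\beta}\min\{1,\tau2^{jm/2}\}.$$

*Proof.* Let $h$ be $(k,\tau)$-certified, and let $L\ge1$ bound all the conditional densities. Fix a nonempty antichain $M$ and put $W=\mathsf{An}(M)$. Choose $v\in M$ with $|W\setminus\mathsf{An}(v)|\le d-1$. Since $|M|\le k$, we can partition $W\setminus\mathsf{An}(v)$ into $N$ and $R$ with
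$$M\setminus\{v\}\subseteq N,\qquad |N|\le k-1,\qquad |R|\le m.$$

Divide each coordinate into $q$ equal cells. Let $\psi=\prod_{u\in W}\psi_u(x_u)$ with $|\psi_u|\le1$. For a cell vector $\mathbf c\in[q]^W$, put $b(\mathbf c)=\mathbb E[\Delta_Mh\cdot\psi\,1_{\mathbf c}]$. We claim that
$$\sum_{\mathbf c}|b(\mathbf c)|\le\min\big\{1,\ (2L)^n(3q)^{m/2}\tau\big\}.\tag{3}$$

The first bound follows from $\mathbb E|\Delta_Mh|\le1$. For the second, fix $\mathbf c_N$ and sign functions $\sigma_u:[q]\to\{\pm1\}$ for $u\in R$. Apply Lemma 2 with $Z=N\cup\{v\}$. Take $g_u=(q/L)1\{x_u\in c_u\}$ for $u\in N$, and let $g_v$ be an arbitrary sign function of $\mathbf c_{\mathsf{An}(v)}$. Absorb each $\psi_u$ and $\sigma_u$ into the function of a node $v'\in M$ with $u\in\mathsf{An}(v')$. Optimizing the signs in $g_v$ gives
$$(q/L)^{|N|}\sum_{\mathbf c_{\mathsf{An}(v)}}\Big|\sum_{\mathbf c_R}b(\mathbf c)\prod_{u\in R}\sigma_u(c_u)\Big|\le2^n\tau.$$

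For independent random signs, $Q=\sum_{i\le q}b_i\sigma(i)$ satisfies $\mathbb EQ^4\le3(\mathbb EQ^2)^2$. The Hölder and Cauchy–Schwarz inequalities then give $\mathbb E|Q|\ge(3q)^{-1/2}\sum_i|b_i|$. Average the preceding display over random $\sigma_u$, apply this inequality once for each $u\in R$, and sum over the $q^{|N|}$ choices of $\mathbf c_N$. This proves (3).

Now let $\varphi=\mathbb E[\eta\mid\mathbf X_W]$. It is the integral of $\eta\prod_{u\notin W}p_u$ over $\mathbf x_{D\setminus W}$, so its $C^\beta$ norm is at most $C$. Let $\varphi_j$ be its piecewise Taylor approximation of degree $\ell$ on cells of side $2^{-j}$, and put $\varphi_{-1}=0$. Then $\|\varphi-\varphi_j\|_\infty\le C2^{-j\beta}$.

On each cell, $\varphi_j-\varphi_{j-1}$ is a polynomial of degree at most $\ell$ in the fractional parts $\{2^jx_u\}$. Its coefficients are at most $C2^{-j\beta}$ in absolute value, by equivalence of norms on this space of polynomials. Each monomial is an admissible $\psi$, so (3) yields
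$$|\mathbb E[\Delta_Mh\cdot\eta]|=|\mathbb E[\Delta_Mh\cdot\varphi]|\le C\sum_{j\ge0}2^{-j\beta}\min\{1,\tau2^{jm/2}\}.$$
By Lemma 1, summing over $M\ne\emptyset$ bounds the covariance of $h$ and $\eta$ given $(a,s)$. The result follows from (2). □

## 4 Constructing Accurate Certified Classifiers

We now show that the threshold in Proposition 2 and the exponent in Proposition 3 are attained for every distribution to which they apply. The classifier is a random sign pattern on a grid. When $k<d$, no mechanism receives enough information to align the counterfactual world with this pattern. The counting argument is of the kind used for multiparty discrepancy [Babai *et al.*, 1992].

**Proposition 4.** *Let $P$ be continuous, $m=d-k\ge1$ and $0<\tau\le1/2$. There is a $\{0,1\}$-valued $(k,\tau)$-certified classifier with $\mathbb E[h\mid a,s]=1/2$ for all $a,s$. If the conditional densities are in $C^\beta$, then*
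$$\Gamma_k(\tau)\ge c_0\big(\tau^2/\log(1/\tau)\big)^{\beta/m}.$$

*Proof.* Choose $0<\rho\le1\le L$ with $\rho\le p_u\le L$ for all $u$. By Definition 2, there is a nonempty ancestral $W$ with $|W\setminus\mathsf{An}(v)|\ge d-1$ for all $v\in W$. Let $M$ be its set of maximal nodes.

Divide each coordinate into $q\ge2$ equal cells. For $u\in W$, let $\sigma_u(a,s,\mathbf x)$ be $+1$ if $x_u$ lies above the median of $p_u(\cdot\mid\mathsf{pa}_u)$ restricted to the cell of $x_u$, and $-1$ otherwise. Choose independent uniform signs $\xi(\mathbf c)$ for $\mathbf c\in[q]^W$, and define
$$H=\xi(\mathbf c(\mathbf x_W))\prod_{u\in W}\sigma_u,\qquad h=\frac{1+H}2.$$
For $v\in M$ we have $T_vH=0$, so $h$ has conditional mean $1/2$.

We show that one choice of $\xi$ satisfies
$$\big|\mathbb E[H(a,s,\mathbf X_s)1_{\mathcal E}(\mathbf X_Z)\mid a,s']\big|\le\tau P(\mathcal E\mid a,s')\tag{4}$$
for all compatible models, all $|Z|\le k$, all $\mathcal E$, and all $a,s,s'$, including $s=s'$. Both conditional means in Definition 3 then lie within $\tau/2$ of $1/2$, which proves certification.

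**Case 1 ($Z\subseteq W$ and some $v\in M$ is outside $Z$).** Condition on the noises of $W\setminus\{v\}$. This fixes $\mathbf X_Z$, and $T_vH=0$ makes the left side of (4) zero.

**Case 2 ($Z\not\subseteq W$ or $M\subseteq Z$).** Put $R=W\setminus Z$ and $r=|R|$. For each $v\in M$, some member of $Z$ lies outside $W\setminus\mathsf{An}(v)$. Hence $|R\setminus\mathsf{An}(v)|\ge(d-1)-(k-1)=m$. It follows that
$$|\mathsf{An}(u)\cap R|\le r-m\qquad\text{for all }u\in W.\tag{5}$$

Write $\mathbf X'=\mathbf X_s$. Given the earlier nodes, the law of $(X_u,X_u')$ depends only on the two parent configurations, and its marginals are the corresponding kernels $p_u$. Generate the pair one coordinate at a time, calling the first coordinate $y_u$:

- for $u\in R$, draw $X_u'$ first;
- for $u\in W\setminus R$, draw $X_u$ first;
- for $u\notin W$, draw only $X_u$.

By disintegration and the representation of kernels by uniform variables [Kallenberg, 2002], the second coordinate is a measurable function of the first, the parent configurations and an independent uniform $\omega_u$. Thus $(x_u,x_u')$ is a function of $(\mathbf y,\boldsymbol\omega)$ restricted to $\mathsf{An}(u)$. The expectation in (4) equals
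$$\int1_{\mathcal E}(\mathbf y_Z)\,H(a,s,\mathbf x'_W)\,F(\mathbf x,\mathbf x'_W)\,d\mathbf y\,d\boldsymbol\omega,$$
where
$$F=\prod_{u\in R}p_u(x_u'\mid\mathsf{pa}_u')\prod_{u\in D\setminus R}p_u(x_u\mid\mathsf{pa}_u).$$

Put $\delta=\rho^n\tau/2$. Fix $\boldsymbol\omega$, the vector $\mathbf y_{D\setminus R}$, and the relative position of each $y_u$, $u\in R$, within its cell. Since $P(\mathcal E\mid a,s')\ge\rho^n\operatorname{vol}(\mathcal E)$, it suffices to show that the average of $HF$ over the $q^r$ cells of $\mathbf y_R$ has absolute value at most $2\delta$.

The function $F$ depends on $(a,s,s',Z)$ but not on the model. It is continuous and bounded by $L^n$. Choose an integer $K$ such that rounding its arguments to a $K$-point grid changes it by at most $\delta$, for all of the finitely many $(a,s,s',Z)$.

After this rounding, the average is determined by $\xi$ and one table per node. For $u\in W$, the table maps the cells of $\mathbf y_{\mathsf{An}(u)\cap R}$ to four items: the rounded $x_u$, the rounded $x_u'$, the cell of $x_u'$, and the counterfactual value of $\sigma_u$. For $u\notin W$, it holds the rounded $x_u$. By (5), all models and all fixed values together produce at most
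$$(2qK^2)^{nq^{r-m}}$$
systems of tables.

Fix one system. Since $\mathbf x_R'=\mathbf y_R$, the $q^r$ terms of the average use distinct entries of $\xi$, with coefficients bounded by $L^n$. By the inequality of [Hoeffding, 1963], the average exceeds $\delta$ in absolute value with probability at most $2\exp(-\delta^2q^r/(2L^{2n}))$. A union bound over the systems and over $(a,s,s',Z)$ gives a suitable $\xi$ whenever
$$\tau^2q^m\ge C\log(qK).\tag{6}$$
This holds for all large $q$, which proves the first assertion.

**A smooth label.** For densities in $C^\beta$, we may take $K\le C\tau^{-1/\min\{\beta,1\}}$. Then (6) holds for some
$$q\le C\big(\tau^{-2}\log(1/\tau)\big)^{1/m}.$$
By enlarging $C$, we also ensure that each $p_u(\cdot\mid\mathsf{pa}_u)$ varies by at most a factor of two within a cell. Every median then lies in the middle half of its cell.

Fix a nonzero smooth function $\phi$, compactly supported in $(0,\frac14)\cup(\frac34,1)$, with $\phi(1-t)=-\phi(t)$ and $\phi\ge0$ on $(\frac34,1)$. Put
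$$\eta=\tfrac12+c_0q^{-\beta}\,\xi(\mathbf c(\mathbf x_W))\prod_{u\in W}\phi(\{qx_u\}).$$
Its derivatives of order $i$, for $1\le i\le\ell+1$, are $O(c_0q^{i-\beta})$. So for small $c_0$, it lies in $[0,1]$ and has $C^\beta$ norm at most one.

The sign of $\eta-\frac12$ is $H$ wherever it is nonzero, so $h$ is a Bayes classifier. Its gain is
$$2\sum_aP(a)\min\Big\{\mathbb E\big[(\eta-\tfrac12)^+\mid a\big],\ \mathbb E\big[(\eta-\tfrac12)^-\mid a\big]\Big\}.$$
The two parts have the same Lebesgue integral, a constant multiple of $q^{-\beta}$. The density of $\mathbf X$ given $a$ is at least $\rho^n$. The gain is therefore at least $c_0q^{-\beta}$. □

The upper and lower bounds now give the two quantitative results.

**Theorem 2 (Stability).** *Let $P$ be any continuous distribution.*

1. *If $k\ge d$, every $(k,\tau)$-certified classifier is within $(2n+1)\tau$ in $L^1(P)$ of a classifier depending only on $\mathbf A$. Its gain is at most $(2n+1)\tau$ for every label.*
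2. *If $k<d$, then for every $\tau>0$ there are a label and a $(k,\tau)$-certified classifier of accuracy $1$, while every classifier depending only on $\mathbf A$ has accuracy $1/2$.*

*Proof.* Part 1 follows from Proposition 2 and (2). For part 2, take $h$ from Proposition 4 with tolerance $\min\{\tau,1/2\}$, and let $Y=h(\mathbf A,S,\mathbf X)$. □

**Theorem 3 (Rate).** *Let $P$ be any continuous distribution with conditional densities in $C^\beta$. Let $k\ge w$ and $m=\max\{d-k,0\}$. For $0<\tau\le1/2$,*
$$\begin{aligned}
c_0\tau&\le\Gamma_k(\tau)\le C\tau&&\text{if }m<2\beta,\\
c_0\tau&\le\Gamma_k(\tau)\le C\tau\log(1/\tau)&&\text{if }m=2\beta,\\
c_0\frac{\tau^{2\beta/m}}{(\log(1/\tau))^{\beta/m}}&\le\Gamma_k(\tau)\le C\tau^{2\beta/m}&&\text{if }m>2\beta.
\end{aligned}$$

*Proof.* For the upper bounds, sum the series in Proposition 3. If $m<2\beta$, it is at most $\tau$ times a convergent geometric series. Otherwise, split it at $2^j=\tau^{-2/m}$.

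The last lower bound is Proposition 4. For the other two, take $\eta=x_v$ for any $v\in D$. Its Bayes classifier $h_{\mathrm{Bayes}}$ has positive gain, since $x_v-\frac12$ takes both signs given each $a$. Let $h_{\mathbf A}$ be the best classifier depending only on $\mathbf A$. For fixed $a$, any two values of $(1-\tau)h_{\mathbf A}+\tau h_{\mathrm{Bayes}}$ differ by at most $\tau$. This mixture is therefore $(k,\tau)$-certified, and its gain is $\tau\,\mathrm{Gain}(h_{\mathrm{Bayes}})$. □

## 5 Examples

Table 1 evaluates the two parameters on common structures, using (1). Both depend only on the ancestral order of the descendants.

| Descendants of $S$ | $w$ | $d$ |
|---|---|---|
| One directed path, with any further forward edges | $1$ | $1$ |
| $n$ attributes with no edges among them | $n$ | $n$ |
| Fully connected consecutive tiers, the largest of size $b$ | $b$ | $b$ |
| $t$ separate paths of $b$ attributes each | $t$ | $(t-1)b+1$ |

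Table 1: Thresholds for collapse and for stability.

**One pathway.** Suppose that continuous attributes lie along one causal path, as education, occupation and salary might. Protecting the groups defined by $\mathbf A$ and one further attribute already limits the gain to $(2n+1)\tau$. At $\tau=0$, the certified classifiers are exactly the non-descendant classifiers of [Kusner *et al.*, 2017].

**Two pathways.** For two separate paths of five continuous attributes each, $w=2$ and $d=6$. Exact certification gives no gain once $k\ge2$. With Lipschitz densities and labels, the largest gain, up to logarithmic factors, has order $\tau^{1/2}$ for $k=2$, order $\tau^{2/3}$ for $k=3$, and order $\tau$ for $k\ge4$. Without smoothness of the label, the gain can equal $1/2$ at any positive tolerance for every $k\le5$.

## 6 Conclusion

We studied how much accuracy can be recovered by bounding an unidentifiable fairness quantity instead of discarding descendants. In Markovian models with continuous descendants, the width determines when exact certification recovers nothing for every distribution. The stability number determines when the gain is of order $\tau$ for every label. Between the two, we found the exponent of the largest gain for smooth densities and labels.

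The logarithmic gaps in Theorem 3 remain open, as do the rate for $k<w$ under a given distribution and the corresponding rates for discrete attributes. The lower bounds are existence results for specially chosen labels, and they do not provide a learning algorithm.
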